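# The Exact Minimax Regret of Budgeted Multi-Armed Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Budgeted Multi-Armed Bandit (MAB), each of $K$ arms returns a random reward and a random cost in $[0,1]$ until a budget $B$ is spent. We determine the smallest regret that any policy can guarantee with probability $1-\alpha$. If the best reward-cost ratio is $\lambda$, then for every fixed $\alpha$, as $K$ and $B/K$ grow, it is

$$(1+o(1))\sqrt{2\lambda(1+\lambda)\,KB\log(1/\alpha)}.$$

For ordinary bandits with $T$ rounds and rewards in $[0,1]$, it is $(1+o(1))\sqrt{KT\log(1/\alpha)/2}$. An upper confidence bound (UCB) policy with an asymmetric bound attains these values, and its guarantee holds for all $B>K$. We then show that the constant does not increase when the budget is unknown: one policy attains it simultaneously for all budgets up to $\exp(K^{1/5})$. Finally, we give the exact constant for arms with different, unknown variances.

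## 1 Introduction

In the stochastic Budgeted MAB problem [1], every play of an arm yields a random reward and uses up a random part of a budget. The player would like to spend the budget on the arm with the best ratio of expected reward to expected cost, but must learn which arm that is. Most policies play the arm with the highest upper confidence bound for this ratio.

**Example 1 (A single campaign).** An advertiser has 100 ads and a budget of $10^6$. Unknown to her, the best ad returns one unit of reward per unit of cost. She runs the campaign once and wants a return she can count on with 95% confidence. Our policy earns more than 965,000 with that probability, whatever the other ads do.

Heyden, Arzamasov, Fouché and Böhm [2] argue that existing confidence bounds for the ratio are either too tight or too loose. They propose $\omega$-UCB, which uses asymmetric Wilson intervals and needs no knowledge of the budget, and a variant $\omega^*$-UCB, which estimates variances. Their work raises three questions:

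- **(q1) Validity:** Which asymmetric bounds for the ratio keep their confidence level under adaptive sampling?
- **(q2) Tightness:** What is the least regret attainable at a given confidence level, by any policy?
- **(q3) Knowledge:** What does it cost not to know the budget or the variances?

**Contributions.** (1) We give an asymmetric confidence bound for the ratio that holds at all sample sizes at once, under any dependence between reward and cost. (2) We prove a finite-budget guarantee for the resulting policy and a matching lower bound for all policies. This gives the minimax regret at level $1-\alpha$, with its constant. (3) We attain the same constant without knowing the budget, uniformly over budgets and with no iterated-logarithm factor. (4) We give the exact constant for arms with different variances, and attain it without knowing them. (5) We show that $\omega$-UCB can have nearly linear regret for every value of its hyperparameter.

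## 2 Problem definition

Arm $k$ produces iid pairs $(r,c)\in[0,1]^2$ with means $\mu_k^r<1$ and $\mu_k^c>0$. Arms are independent. Let $\lambda_k=\mu_k^r/\mu_k^c$, and for the analysis order the arms so that $\lambda^*=\lambda_1\ge\dots\ge\lambda_K$. We write $R_k(n)$ and $C_k(n)$ for the total reward and cost of the first $n$ plays of arm $k$, and $R_k,C_k$ for the current totals. Policies may randomize.

The game ends with the first play that brings the total cost to at least $B$. If $G_B$ is the reward collected, then

$$\mathrm{Regret}_B=\lambda^*B-G_B .$$

By Wald's identity, its expectation differs from the regret of [2] by at most $\lambda^*$.

We treat two models together, each with its own *variance function* $v$:

- **General costs:** $v(w)=w(1+w)$ for $w>0$.
- **Unit costs** ($c\equiv1$, the ordinary bandit): $v(w)=w(1-w)$ for $0<w<1$.

Throughout, $\alpha\in(0,1)$ and $\ell=\log(1/\alpha)$. The *minimax regret at level $1-\alpha$*, denoted $\mathcal R_\alpha(K,B,\lambda)$, is the infimum of all $x$ for which some policy has $\Pr[\mathrm{Regret}_B>x]\le\alpha$ on every instance with $\lambda^*=\lambda$. This definition lets a policy know $\lambda^*$. Ours do not.

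We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $1/\alpha$ with probability at most $\alpha$.

## 3 Related work

Much of the literature on Budgeted MABs bounds the expected regret on a fixed instance [2, 3]. Cayci et al. [4] show how correlation between reward and cost enters such bounds. For the worst case, Badanidiyuru et al. [5] obtain the optimal order up to logarithmic factors.

For unit costs, the minimax expected regret has order $\sqrt{KT}$ [6, 7], also when $T$ is unknown [8]. The best leading constant we know of is in the bound $\sqrt{2KT}+O(K)$ of [9]. High-probability lower bounds, up to constant factors, appear in [10] and [11, Ch. 17]. When $\ell$ dominates the cost of a union bound over sample sizes, the usual summation of confidence widths already gives our leading term as an upper bound. At fixed $\alpha$ it does not. We know of no earlier matching constants at a fixed confidence level.

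Several of our ingredients are known. Our confidence bound inverts Wald's sequential test [12]. That a Chernoff bound extends to the crossing of a whole line is classical; see [13]. Lines lead to bonuses of order $1/n$, which Lee and Oh [14] use for order-optimal regret. Giving each arm an equal allowance for losses appears in the survival bandit problem [15]. Our lower bound uses the hidden good arm of [6]. Randomizing a threshold to limit adaptivity is an idea from adaptive data analysis [16].

Recent intervals for a bounded mean are valid at a fixed sample size and asymptotically attain the normal quantile [17, 18]. The intervals of [2] rest on a normal approximation, and this affects their regret.

**Example 2 ($\omega$-UCB).** This policy divides an upper Wilson bound for the reward by a lower Wilson bound for the cost, using $z^2=2\rho\log t$ in round $t$. Let $q<1/4$, and let two arms have constant reward $1/2$. Arm 1 has Bernoulli($q$) cost, and arm 2 has constant cost $2q$.

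The index of arm 2 is always at least $1/(4q)$. If the first $n$ costs of arm 1 all equal 1, its index after $n$ plays is at most $1+z^2/n$. Take

$$n=\left\lfloor \frac{8\rho q}{1-4q}\log\Big(\frac B{2q}+1\Big)\right\rfloor+1 .$$

Then $1+z^2/n<1/(4q)$ for all $t\le B/(2q)+1$, and by that round the budget is spent. So with probability at least $q^n$, the best arm is played at most $n$ times. The expected regret is therefore

$$\Omega\big(B^{\,1-8\rho q\log(1/q)/(1-4q)}\big).$$

For every $\rho$ the exponent tends to 1 as $q\to0$. Thus the logarithmic bound stated in [2, Theorem 6] does not hold in general.

## 4 Our policy

### 4.1 W-UCB

For $0<x<u$ in the domain of $v$, define

$$\theta=\int_x^u\frac{dw}{v(w)},\qquad \phi=\int_x^u\frac{w\,dw}{v(w)},\qquad I(x,u)=\phi-\theta x=\int_x^u\frac{w-x}{v(w)}\,dw. \tag{1}$$

The last integral also defines $I(0,u)$, which is finite.

**Lemma 1 (Line crossing).** *If $\lambda_k\ge u$, then arm $k$ satisfies $\mathbb E\,e^{\phi c-\theta r}\le1$. Moreover, if $\bar v\ge\sup_{w\le\lambda_k}v(w)$, then for all $y,L>0$,*

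$$\Pr\big[\exists n:\ (\lambda_k-y)C_k(n)-R_k(n)>L\big]\le e^{-2Ly/\bar v}. \tag{2}$$

*Proof.* See Appendix A.1.

Let $B>K$ and $b=B/K-1$. Define $u_0$ by $bI(0,u_0)=\ell$. For $u>u_0$, let $x(u)\in(0,u)$ solve

$$b\,I(x(u),u)=\ell,$$

and let $\theta(u),\phi(u)$ be the corresponding values in (1). Put $x(u)=0$ for $u\le u_0$. Arm $k$ *retains* a value $u>u_0$ if

$$\phi(u)C_k-\theta(u)R_k\le\ell. \tag{3}$$

Its index $\Omega_k$ is the supremum of $u_0$ and all retained values, and may be infinite. The policy **W-UCB**, named after Wald, always plays an arm with the highest index.

**Theorem 1 (Asymmetric confidence bound for the ratio).** *For $u>u_0$, arm $k$ retains $u$ if and only if $\Omega_k\ge u$. With probability at least $1-\alpha$, we have $\Omega_k\ge\lambda_k$ at all times.*

*Proof.* See Appendix A.2.

### 4.2 Regret analysis

**Theorem 2 (Guaranteed reward).** *For all $B>K$, all $\alpha$ and every instance, W-UCB earns $G_B\ge(B-K)\,x(\lambda^*)$ with probability at least $1-\alpha$. On this event,*

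$$\mathrm{Regret}_B\le\sqrt{2\lambda^*(1+\lambda^*)KB\ell}+\lambda^*K$$

*for general costs, and $\mathrm{Regret}_B\le\sqrt{KB\ell/2}+K$ for unit costs.*

*Proof.* The first claim is trivial if $\lambda^*\le u_0$. Otherwise evaluate $x,\theta,\phi$ at $\lambda^*$. By Theorem 1, with probability at least $1-\alpha$ we have $\Omega_1\ge\lambda^*$ throughout. Then an arm is played only while it retains $\lambda^*$.

One play raises the left side of (3) by at most $\phi$. Hence $\phi C_k-\theta R_k\le\ell+\phi$ for every arm at the end. Summing over the arms gives

$$\theta G_B\ge\phi(B-K)-K\ell=Kb\big(\phi-I(x,\lambda^*)\big)=(B-K)\theta x .$$

In all cases $\ell\ge bI(x,\lambda^*)\ge b(\lambda^*-x)^2/(2\bar v)$, where $\bar v=\lambda^*(1+\lambda^*)$ or $\bar v=1/4$, respectively. Insert this in $\mathrm{Regret}_B\le\lambda^*K+(B-K)(\lambda^*-x)$. ∎

The proof uses nothing about arms $2,\dots,K$ except boundedness. They may change over time or be adversarial.

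Theorem 2 controls the average return of the whole game by the Chernoff bound for a budget of about $B/K$ spent on the best arm. The next theorem shows that no policy can do substantially better.

**Theorem 3 (Lower bound).** *Let $B$ be an integer, $0<x<\lambda$ and $w>0$, and take $\theta$ from (1) with $u=\lambda$. For every policy there is an instance with $\lambda^*=\lambda$ on which*

$$\Pr[G_B\le Bx+w]\ge\Big(1-\frac{Bv(x)}{w^2}\Big)\exp\Big(-\frac{B\,I(x,\lambda)+\theta w}{K}\Big).$$

*Proof.* For general costs, let $Q_u$ give $(r,c)=(1,0)$ with probability $u/(1+u)$, and $(0,1)$ otherwise. For unit costs, let $Q_u$ have Bernoulli($u$) reward. In both models $Q_u$ has ratio $u$, and $dQ_\lambda/dQ_x=e^{\theta r-\phi c}$.

Under $P_0$, let all arms have law $Q_x$. Under $P_k$, change arm $k$ to $Q_\lambda$. The total cost at the end is exactly $B$. Under $P_0$, whatever the policy, $G_B$ is negative binomial or binomial with mean $Bx$ and variance $Bv(x)$.

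Let $E=\{|G_B-Bx|\le w\}$. A change of measure and the inequality of arithmetic and geometric means give

$$\frac1K\sum_kP_k(E)=\mathbb E_0\Big[\mathbf 1_E\,\frac1K\sum_ke^{\theta R_k-\phi C_k}\Big]\ge\mathbb E_0\Big[\mathbf 1_E\,e^{(\theta G_B-\phi B)/K}\Big].$$

On $E$ we have $\theta G_B-\phi B\ge-BI(x,\lambda)-\theta w$. Chebyshev's inequality bounds $P_0(E)$ from below. ∎

**Theorem 4 (Exact minimax regret).** *Let $B>K$ be an integer, and let $d$ be the largest number in $(0,\lambda]$ with $B\,I(\lambda-d,\lambda)\le K\ell$. Fix $\lambda$ and $\alpha_0<1$. If $\alpha\le\alpha_0$, $B\to\infty$ and $K\ell\to\infty$, then*

$$(1-o(1))\,Bd\ \le\ \mathcal R_\alpha(K,B,\lambda)\ \le\ Bd+\lambda K,$$

*and W-UCB achieves the upper bound. If also $K\ell/B\to0$, then*

$$\mathcal R_\alpha(K,B,\lambda)=(1+o(1))\sqrt{2\,v(\lambda)\,KB\log(1/\alpha)}. \tag{4}$$

*Proof.* See Appendix A.3.

The theorem covers many arms at a fixed level, and also a fixed number of arms as $\alpha\to0$. For unit costs, (4) at $\lambda=1/2$ and Theorem 2 show that the minimax value over all instances is $(1+o(1))\sqrt{KB\ell/2}$.

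The factor in (4) is $\sqrt{2\log(1/\alpha)}$ and not the normal quantile. At 95% these are 2.45 and 1.64. The Chernoff bound is loose for one arm, but becomes exact for many.

**Pseudo-regret.** Let $n_k$ be the number of plays of arm $k$. Up to an additive $\lambda^*$, the pseudo-regret $\sum_k\mu_k^c(\lambda^*-\lambda_k)n_k$ differs from $\mathrm{Regret}_B$ by a stopped martingale. Every arm satisfies $\mathbb E(\lambda^*c-r)^2\le\lambda^*(1+\lambda^*)\mu_k^c$, so this martingale has second moment $O(B)$. Hence (4) also holds for pseudo-regret when $\alpha$ is fixed and $K,B/K\to\infty$.

**Expected regret.** Pseudo-regret is nonnegative, so $\alpha=e^{-1/2}$ gives the lower bound $(e^{-1/2}-o(1))\sqrt{v(\lambda)KB}$ on its worst-case expectation.

For an upper bound, use the index $(R_k+L)/C_k$, and let $Y$ be the largest amount by which the index of arm 1 ever falls below $\lambda^*$. The summation in Theorem 2 gives $\mathrm{Regret}_B\le YB+K(L+\lambda^*)$, and (2) gives $\mathbb EY\le\bar v/(2L)$. With $L=\sqrt{\bar vB/(2K)}$, the expected regret is at most $\sqrt{2\bar vKB}+\lambda^*K$. For unit costs this is $\sqrt{KB/2}+K$. We do not determine the exact constant for the expectation.

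### 4.3 Unknown budget

W-UCB uses $B$ to choose its line. The usual replacement is a curved boundary that is valid at all scales, but this increases the constant. We avoid the loss as follows. On a given instance, the best arm has to stay above only one line. Which line that is depends on all the arms, but almost never on the data of any single one.

The policy **W$^\infty$-UCB** is given $K$, $\alpha$, a bound $\lambda\ge\lambda^*$, and constants $\varepsilon\in(0,1/10)$ and $a\ge1$. Put $\bar v=\sup_{w\le\lambda}v(w)$. For unit costs one can take $\lambda=1$ and $\bar v=1/4$. Define

$$M=K^{1/12},\quad \Lambda=M^{1/4},\quad b_j=aK(1+\varepsilon)^j,\quad y_j=\sqrt{\frac{\bar vK\ell}{2b_j}},\quad L_j=\frac{y_jb_j}K .$$

Then $2L_jy_j/\bar v=\ell$ for every $j$.

Draw $U$ uniformly from $[1,1+\varepsilon]$. A round belongs to *stage* $j$ if $j\ge0$ is the least integer such that the budget spent before the round is below $Ub_j$. The policy keeps a level $h$, initially $\lambda+1$. In stage $j$, arm $k$ is

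- *alive* if $hC_k-R_k\le L_j$,
- *open* if $C_k<M^6b_j/K$,
- *heavy* if $C_k\ge Mb_j/K$.

Each round has three steps.

1. If no open arm is alive, lower $h$ to the largest value at which one is.
2. If some heavy arm has $R_k/C_k\ge h+(1+3\varepsilon)y_j$, *switch*: let $S$ be the current set of heavy arms, and from now on always play an arm of $S$ that maximizes $(R_k+\Lambda\sqrt{C_k+1})/C_k$.
3. Otherwise play the arm with the smallest $C_k$ among those that are open and alive.

For large $K$ an open arm always exists, because the spent budget in stage $j$ is below $2b_j$.

**Theorem 5 (No price for an unknown budget).** *Fix $\alpha$, $\lambda$ and $\delta>0$. There are $\varepsilon,a,A,K_0$ with the following property. For $K\ge K_0$ and every instance with $\lambda^*\le\lambda$, W$^\infty$-UCB run with $\alpha^{1+\varepsilon}$ in place of $\alpha$ satisfies*

$$\Pr\Big[\mathrm{Regret}_B\le(1+\delta)\sqrt{2\bar vKB\log(1/\alpha)}+AK\ \text{ for all }B\le e^{K^{1/5}}\Big]\ge1-\alpha .$$

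*Proof.* See Appendix A.4.

By (4), the leading constant cannot be improved even for a single known budget. Some upper limit on $B$ is necessary, by the law of the iterated logarithm for identical arms.

### 4.4 Unknown variances

The function $v$ describes the noisiest arms. The noise of a particular arm per unit of budget is

$$v_k=\frac{\mathbb E(r-\lambda_kc)^2}{\mu_k^c}\le\lambda_k(1+\lambda_k),\qquad V=\sum_kv_k .$$

This accounts for both variances and for the covariance of reward and cost.

The policy **W$^*$-UCB** is given $K$, $B$, $\alpha$, a bound $\lambda\ge\lambda^*$ and a small $\delta>0$. It first plays each arm until $C_k\ge(B/K)^{1/4}$. From these plays it computes

$$\tilde v_k=\delta+\min\Big\{\lambda(1+\lambda),\ \frac1{C_k}\sum\Big(r-\frac{R_k}{C_k}c\Big)^2\Big\},$$

$$y=\sqrt{\frac{(\ell+\delta)\sum_k\tilde v_k}{2B}},\qquad L^{(k)}=\frac{(\ell+\delta)\tilde v_k}{2y}.$$

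It then resets all totals and always plays an arm that maximizes $(R_k+L^{(k)})/C_k$.

**Theorem 6 (Exact dependence on the variances).** *Fix $\alpha$, $\lambda$ and $\varepsilon\in(0,1)$.*

*(a) For $\delta$ small enough and $B/K$ large enough, on every instance with $\lambda^*\le\lambda$, W$^*$-UCB has $\mathrm{Regret}_B\le\sqrt{2VB\ell}+\varepsilon\sqrt{KB}$ with probability at least $1-\alpha$.*

*(b) Let $K$ and $B/K$ be large enough. Take any policy and any $K$ arms with common ratio $\lambda$ and all $v_k\ge\varepsilon$. One can multiply the law of one arm by a density with values in $[1-\varepsilon,1+\varepsilon]$ so that $\mathrm{Regret}_B\ge(1-\varepsilon)\sqrt{2VB\ell}$ with probability greater than $\alpha$.*

*Proof.* See Appendix A.5.

## 5 Conclusions

At every confidence level, we have determined the minimax regret of budgeted and ordinary bandits with many arms. A UCB policy with a valid asymmetric bound attains it, so no other design can improve the leading term. That term also survives when either the budget or the variances are unknown.

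Theorems 1–3 are non-asymptotic. Theorem 5 needs a very large number of arms, and we make no claim about the practical performance of its policy. The exact constant for expected regret remains open.

## A Proofs and derivations

### A.1 Proof of Lemma 1

**General costs.** Here $e^\phi=\frac{1+u}{1+x}$ and $e^{-\theta}=\frac{x(1+u)}{u(1+x)}$, so $e^\phi-1=u(1-e^{-\theta})$. By convexity,

$$e^{\phi c}e^{-\theta r}\le\big(1+(e^\phi-1)c\big)\big(1-(1-e^{-\theta})r\big)\le1+(1-e^{-\theta})(uc-r).$$

The right side has expectation at most 1.

**Unit costs.** Here $e^\phi=\frac{1-x}{1-u}$ and $e^{-\theta}=\frac{x(1-u)}{u(1-x)}$. Hence $\mathbb Ee^{\phi-\theta r}\le e^\phi(1-u+ue^{-\theta})=1$.

**Inequality (2).** It is trivial if $\lambda_k=0$. Otherwise let $u=\lambda_k$. Since $\theta\to\infty$ as $x\to0$, we can choose $x$ with $\theta=2y/\bar v$. From $u-w\le\bar v\int_w^u dw'/v(w')$ we get

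$$u\theta-\phi=\int_x^u\frac{u-w}{v(w)}\,dw\le\frac{\bar v\theta^2}2=\theta y .$$

So $\exp\big(\theta((u-y)C_k(n)-R_k(n))\big)$ is a supermartingale. Ville's inequality gives the bound $e^{-\theta L}$. ∎

### A.2 Proof of Theorem 1

Implicit differentiation gives $x'(u)=(u-x)/(\theta v(u))>0$. The ratio $\phi/\theta$ is the mean of $w$ over $[x,u]$ with weight $1/v(w)$. Both endpoints increase with $u$, so this ratio increases too. Next,

$$\phi'(u)=\frac1{v(u)}\Big(u-\frac{x(u-x)}{\theta\,v(x)}\Big).$$

In both models $w^2/v(w)$ is increasing. Therefore

$$\theta\ge\frac{x^2}{v(x)}\int_x^u\frac{dw}{w^2}=\frac{x(u-x)}{u\,v(x)},$$

which gives $\phi'\ge0$.

Since $R_k\ge0$, condition (3) is equivalent to $R_k\ge(\phi/\theta)(C_k-\ell/\phi)_+$. The right side is continuous and nondecreasing in $u$. This proves the first claim.

The second claim is trivial if $\lambda_k\le u_0$. Otherwise, by Lemma 1 with $u=\lambda_k$, the process $e^{\phi C_k(n)-\theta R_k(n)}$ is a supermartingale. By Ville's inequality, the arm retains $\lambda_k$ forever with probability at least $1-\alpha$. ∎

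### A.3 Proof of Theorem 4

Let $f(t)=I(\lambda-t,\lambda)$ on $[0,\lambda]$. This function is convex and increasing, $f(0)=0$, and $f'(t)$ is the value of $\theta$ at $x=\lambda-t$. Also $f(t)\sim t^2/(2v(\lambda))$ as $t\to0$, so $f(t)/t^2$ is bounded. Either $d=\lambda$ or $Bf(d)=K\ell$. In both cases $Bd^2\to\infty$.

**Upper bound.** By Theorem 2 it suffices to show $(B-K)d'\le Bd$, where $d'=\lambda-x(\lambda)\ge d$. This is clear if $d=\lambda$. Otherwise, since $f(t)/t$ increases,

$$(B-K)d'\le K\ell\,d'/f(d')\le K\ell\,d/f(d)=Bd .$$

**Lower bound.** Fix a small $\varepsilon>0$. Apply Theorem 3 with $x=\lambda-(1-\varepsilon)d$ and $w=\varepsilon Bd/2$. By convexity,

$$BI(x,\lambda)+\theta w\le Bf\big((1-\varepsilon/2)d\big)\le(1-\varepsilon/2)K\ell .$$

Moreover $Bv(x)/w^2\to0$. So on some instance $\mathrm{Regret}_B\ge(1-3\varepsilon/2)Bd$ with probability at least $(1-o(1))\alpha^{1-\varepsilon/2}$. This eventually exceeds $\alpha$, because $\alpha\le\alpha_0$.

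**Equation (4).** If $K\ell/B\to0$, then $d\sim\sqrt{2v(\lambda)K\ell/B}$ and $K=o(Bd)$. ∎

### A.4 Proof of Theorem 5

We show that the policy run with $\alpha$ satisfies the bound with the factor $1+O(\varepsilon)$ and with probability $1-\alpha-o(1)$. Replacing $\alpha$ by $\alpha^{1+\varepsilon}$ then proves the theorem. The constant in $O(\varepsilon)$ is absolute. Other constants depend only on $\alpha,\lambda,\varepsilon$, and $o(\cdot)$ refers to $K\to\infty$, uniformly over instances and stages.

Since $L_0=\sqrt{\bar v\ell a/2}$, we can choose $a$ so large that

$$L_1-L_0\ge2(\lambda+1),\qquad L_0+\lambda+1\le a/2. \tag{5}$$

Let $j^*=O(K^{1/5})$ be the first $j$ with $b_j\ge e^{K^{1/5}}$. Only stages $j\le j^*$ matter. For large $K$, every stage is nonempty, and stage $j$ ends with a spent budget in $[Ub_j,Ub_j+1)$.

Draw the whole sequence of observations of each arm in advance. Steps 1–4 concern the run in which the switch is disabled. It agrees with the real run until the switch. Since $h$ never increases, $L_j$ increases, and only alive arms are played, throughout stage $j$ we have

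$$D_k:=hC_k-R_k\le L_j+\lambda+1\quad\text{for all }k. \tag{6}$$

**Step 1: Concentration.** Put $\xi_k=\lambda_kC_k-R_k$, and let $s$ be the spent budget. We claim that with probability $1-o(1)$,

$$|\xi_k(n)|\le\Lambda\sqrt{C_k(n)+1},\qquad\Big|\sum_{k\le m}\xi_k\Big|\le\Lambda\sqrt{s+1}. \tag{7}$$

The first bound is for all $k$ and all $n$ with $C_k(n)\le2b_{j^*}$. The second is for all $m\le K$ and all times up to the end of stage $j^*$.

Indeed, $Z=\lambda_kc-r$ is bounded and centred, and $\mathbb EZ^2\le\lambda(1+\lambda)\mu_k^c$. Let $H=4\lambda(1+\lambda)$. Using $e^w\le1+w+w^2$ for $w\le1$, we find a constant $\beta_0>0$ such that

$$\mathbb Ee^{\beta Z-H\beta^2c}\le1\quad\text{for }|\beta|\le\beta_0 .$$

Apply Ville's inequality with $\beta=\pm\beta_02^{-i/2}$ and threshold $e^{\beta_0\Lambda/2}$. For large $\Lambda$, this gives each bound in (7) on the range where the quantity under the root lies in $[2^i,2^{i+1})$. There are $O(K^{6/5})$ such events, and $\Lambda=K^{1/48}$, so a union bound proves the claim.

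We record two consequences. First, for large $K$, every heavy arm in stage $j$ has

$$|R_k/C_k-\lambda_k|=O(\Lambda M^{-1/2})\,y_j\le\varepsilon y_j. \tag{8}$$

Second, $h$ is lowered at least once in stage 0. Otherwise, summing (6) at the end of that stage would give $s-\Lambda\sqrt{s+1}\le b_0/2$, by (5). This is impossible for large $K$, since $s\ge b_0$.

**Step 2: The critical line does not depend on the best arm.** For $z\le\lambda$, let $\tau_{k,i}(z)$ be the value of $C_k(n)$ at the first $n$ for which

$$zC_k(n)-R_k(n)>L_i\quad\text{or}\quad C_k(n)\ge M^6b_i/K .$$

Let $F_i(z)=\sum_k\tau_{k,i}(z)$, and let $h_j$ be the level at the end of stage $j$. Then

$$h_j<z\iff F_i(z)<Ub_i\text{ for some }i\le j. \tag{9}$$

To see this, suppose $h\ge z$ until the end of stage $i$. Then no arm has been played beyond the first $n$ above, so $F_i(z)\ge s\ge Ub_i$. Conversely, when $h$ drops below $z$ in stage $i$, every arm has reached that $n$, so $F_i(z)\le s<Ub_i$.

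Put $z_j=\lambda^*-y_j$. Let $J$ be the first $j\le j^*$ with $h_j<z_j$, and let $J=\infty$ if there is none. By (9), $J$ is determined by the comparisons of $F_i(z_j)$ with $Ub_i$ for $i\le j\le j^*$. Define $J'$ by the same comparisons, with arm 1 left out of each sum.

Leaving out arm 1 changes $F_i$ by at most $M^6b_i/K+1$. Since $U$ is independent of the data, a given comparison changes with probability $O(M^6/K)=O(K^{-1/2})$. There are $O(K^{2/5})$ comparisons, so $\Pr[J\ne J']=o(1)$.

Now $J'$ is independent of arm 1. If it is finite, apply (2) conditionally on $J'$, with $y=y_{J'}$ and $L=L_{J'}$. We conclude that with probability at least $1-\alpha-o(1)$, both (7) and the following statement hold:

$$J=\infty,\quad\text{or}\quad z_JC_1(n)-R_1(n)\le L_J\text{ for all }n. \tag{10}$$

The rest of the proof is deterministic on this event.

**Step 3: The best arm is served in time.** We claim that

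$$C_1\ge2Mb_j/K\quad\text{at the end of every stage }j\ge J+1. \tag{11}$$

Fix such a $j$, and call an arm *small* while $C_k<2Mb_j/K$. Suppose arm 1 is small at the end of stage $j$. By (10), it is small, open and alive throughout that stage. In particular, $h$ is not lowered in stage $j$.

Consider two rounds before stage $j$:

- $t_0$ is the last round in which $h$ was lowered. It exists by Step 1.
- $t_1$ is the last round at whose start no small arm was both open and alive.

Then $t_0\le t_1$, and their stages satisfy $i_0\le i_1<j$. From now on, $h$ denotes the level set in round $t_0$, which stays fixed until the end of stage $j$. After round $t_1$, and until then, only small arms are played.

Put $g=y_{i_0}/M^2$ and $w_k=1/\max(h-\lambda_k,g)$. These weights are monotone in $k$ and at most $1/g$. Let $\mathcal A$ be an interval of arm indices with at most $2K/M^6$ arms deleted. At any time in a stage $i\ge i_0$,

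$$\Big|\sum_{k\in\mathcal A}w_k\xi_k\Big|\le\frac\Lambda g\Big(2\sqrt{s+1}+\sqrt{2K(s+K)/M^6}\Big)=O\Big(\frac\Lambda M\Big)b_i=o(b_i). \tag{12}$$

The first term comes from summation by parts and the second bound in (7). The other comes from the first bound in (7) and Cauchy–Schwarz over the deleted arms. Note that at any time at most $2K/M^6$ arms are not open.

At the start of round $t_0$, every open arm has $D_k\ge L_{i_0}$ at the new level $h$. Since $D_k=(h-\lambda_k)C_k+\xi_k$, this gives $w_kL_{i_0}\le C_k+w_k\xi_k$. Sum over the open arms and use (12). The remaining arms contribute at most $2KL_{i_0}/(M^6g)=o(b_{i_0})$ to $\sum_kw_kL_{i_0}$. Hence

$$W:=\sum_kw_k\le(U+o(1))\frac{b_{i_0}}{L_{i_0}}\le(U+o(1))\frac{b_{i_1}}{L_{i_1}}. \tag{13}$$

In particular, at most $gW\le2K/M^2$ arms have $h-\lambda_k<g$.

Let $\Delta$ denote increments from the start of round $t_1$ to the end of stage $j$. The budget spent in this period is at least $U(b_j-b_{i_1})$. We bound it from above by splitting the arms into two groups.

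The first group consists of the arms with $h-\lambda_k<g$ and the arms that were not open at $t_1$. It has at most $4K/M^2$ members, each with $\Delta C_k\le2Mb_j/K+1$. Together they spend $o(b_j)$.

Every other arm has $\Delta C_k=w_k(\Delta D_k-\Delta\xi_k)$. If it was small at $t_1$, then $D_k\ge L_{i_1}$ at that time. If it was not, it is played at most once in the period. In either case, (5) and (6) give

$$\Delta D_k\le L_j-L_{i_1}+\lambda+1\le\frac32(L_j-L_{i_1})\le\frac34\,\frac{L_{i_1}}{b_{i_1}}(b_j-b_{i_1}).$$

The last step uses that $L_i$ is proportional to $\sqrt{b_i}$. By (12) and (13), the total spent by both groups is at most

$$\tfrac34U(b_j-b_{i_1})+o(b_j).$$

Since $b_j-b_{i_1}\ge\varepsilon b_j/2$, this contradicts the lower bound for large $K$. So (11) holds.

**Step 4: A dichotomy.** We claim that in every round of every stage $j$, after the level has been updated,

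$$\text{arm 1 is heavy,}\quad\text{or}\quad h\ge\lambda^*-(1+\varepsilon)y_j. \tag{14}$$

For $j<J$ we have $h\ge z_j$. For $j\ge J+2$, arm 1 is heavy by (11) applied to stage $j-1$.

Now let $j\in\{J,J+1\}$ and suppose the second alternative fails. Since $(1+\varepsilon)y_{J+1}=y_{J-1}$, we have $h<z_{J-1}<z_J$. The level was at least $z_{J-1}$ when stage $J$ began. This also holds for $J=0$, with $z_{-1}$ defined by the same formulas.

So the level was lowered below $z_J$ during stage $J$ or $J+1$. By (10), arm 1 is alive at level $z_J$ in these stages, so it cannot have been open at that moment. Thus $C_1\ge M^6b_J/K$, and arm 1 is heavy.

**Step 5: The regret.** Return to the real run. Consider a round of stage $j$ that comes before the switch and starts with less than $B$ spent. By (8), (14) and the failure of the switching condition, $h\ge\lambda^*-(1+4\varepsilon)y_j$. Summing (6) after this round gives

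$$\lambda^*s-\sum_kR_k\le(1+4\varepsilon)y_js+K(L_j+\lambda+1)\le(1+O(\varepsilon))\sqrt{2\bar vKb_j\ell}+O(K).$$

Here $b_j\le(1+\varepsilon)B$ if $j\ge1$, and $b_0=O(K)$. This is the required bound up to the switch.

If the switch occurs in stage $j$, then (8) gives $h\le\lambda^*-(1+2\varepsilon)y_j$. So $1\in S$ by (14). Also $|S|\le2K/M$.

By (7), the new index of arm 1 is always at least $\lambda^*$. An arm is therefore played only while $\lambda^*C_k-R_k\le\Lambda\sqrt{C_k+1}$. At the switch, $\lambda^*C_k-R_k\ge\xi_k\ge-\Lambda\sqrt{C_k+1}$. The additional regret up to budget $B$ is thus at most

$$\sum_{k\in S}\big(2\Lambda\sqrt{C_k+1}+\lambda\big)\le2\Lambda\sqrt{2K(B+1+K)/M}+\lambda K=o(\sqrt{KB})+O(K).$$

The event of Step 2 does not depend on $B$, so the bound holds for all $B\le e^{K^{1/5}}$ at once. ∎

### A.5 Proof of Theorem 6

Constants depend only on $\alpha,\lambda,\varepsilon,\delta$.

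**Part (a).** Let $m=(B/K)^{1/4}\to\infty$, and let $f$ be one of $r,r^2,rc,c^2$. For arm $k$, the ratio $\mathbb Ef/\mu_k^c$ is bounded. The variable $f-(\mathbb Ef/\mu_k^c)c$ is centred and has second moment $O(\mu_k^c)$. By Wald's identities, its sum over the first phase has second moment $O(m)$.

Hence $\sum f/C_k-\mathbb Ef/\mu_k^c\to0$ in probability, uniformly over arms. Since $\tilde v_k$ is bounded, $\mathbb E|\tilde v_k-\delta-v_k|\to0$ uniformly. By Markov's inequality, with probability $1-o(1)$,

$$\tilde v_1\ge v_1+\delta/2,\qquad\sum_k\tilde v_k\le V+2\delta K .$$

Condition on such a first phase, and put $\beta=2y/\tilde v_1$. Both $y$ and $\beta$ have order $\sqrt{K/B}$. For arm 1, Taylor expansion gives

$$\mathbb Ee^{\beta((\lambda^*-y)c-r)}=1+\mu_1^c\Big(\frac{\beta^2}2(v_1-\tilde v_1)+O(\beta^3)\Big)\le1$$

for large $B/K$. Also $\beta L^{(1)}=\ell+\delta$. By Ville's inequality, the index of arm 1 stays at least $\lambda^*-y$, except with probability $\alpha e^{-\delta}$.

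On that event every arm ends with $(\lambda^*-y)C_k-R_k\le L^{(k)}+\lambda$. The first phase costs $O(Km)$ in regret. Therefore

$$\mathrm{Regret}_B\le yB+\sum_kL^{(k)}+O(Km)\le\sqrt{2B(\ell+\delta)(V+2\delta K)}+o(\sqrt{KB}).$$

Choose $\delta$ small and then $B/K$ large. The total failure probability is at most $\alpha e^{-\delta}+o(1)\le\alpha$.

**Part (b).** Let $P_0$ be the given instance. Put $Z=r-\lambda c$ and $\gamma=(1-\varepsilon/2)\sqrt{2V\ell/B}$, so that $\gamma\to0$. Under $P_k$, multiply the law of arm $k$ by the density $1+\gamma Z/v_k$. That arm then has $\mathbb EZ=\gamma\mu_k^c$ and expected cost $(1+O(\gamma))\mu_k^c$. Hence $\lambda^*=\lambda+(1+o(1))\gamma$.

Let $k_t$ be the arm played in round $t$. Under $P_0$, the sums $\sum_tZ_t$ and $\sum_t(Z_t^2/v_{k_t}-c_t)$ are stopped martingales with second moments $O(B)$. Let $E$ be the event that both are at most $K^{1/4}\sqrt B$ in absolute value. Then $P_0(E)\to1$. On $E$, the regret in each instance $P_k$ is $(1+o(1))\gamma B$.

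The inequality of arithmetic and geometric means, with weights $v_k/V$, gives

$$\sum_k\frac{v_k}V\frac{dP_k}{dP_0}\ge\exp\Big(\frac1V\sum_tv_{k_t}\log\Big(1+\frac{\gamma Z_t}{v_{k_t}}\Big)\Big).$$

On $E$, the exponent equals

$$\frac\gamma V\sum_tZ_t-(1+o(1))\frac{\gamma^2}{2V}\sum_t\frac{Z_t^2}{v_{k_t}}=-(1-\varepsilon/2)^2\ell+o(1).$$

Thus some $k$ has $P_k(E)\ge(1-o(1))\,\alpha^{(1-\varepsilon/2)^2}$, which eventually exceeds $\alpha$. ∎
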